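\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\StackMST}{\textsc{StackMST}}
\newcommand{\vcover}{\textsc{VertexCover}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Short Proof that the Stackelberg\\ Minimum Spanning Tree Game is APX-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Stackelberg Minimum Spanning Tree game, the red edges of a graph have
fixed costs, and a leader prices the blue edges so as to earn as much as
possible from a follower who buys a minimum spanning tree. Cardinal, Demaine,
Fiorini, Joret, Langerman, Newman, and Weimann proved that the leader's problem
is APX-hard even when every red cost is $1$ or $2$.

We give a simpler proof of this theorem. The instance is a small variant of
theirs, but their structural analysis of optimal prices is replaced by one
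charging argument, which reads a vertex cover off the follower's tree for
arbitrary prices. It uses only the textbook path property of minimum spanning
trees. From the same property we also rederive their approximation guarantee
for the best uniform price.
\end{abstract}

\section{Introduction}

A seller owns some links of a network, and competitors offer the others at known
prices. Once the seller has announced her prices, a customer connects all the
sites as cheaply as he can. Selling a link may force her to lower its price,
and also the prices of the links that lead to it. Deciding where to make these
concessions is a covering problem, and this note gives a direct way to see it.

The formal model is that of Cardinal et al.~\cite{C11}. The edges of a graph
$G$, in which parallel edges are allowed, are either \emph{red} or \emph{blue}.
The red edges connect all vertices, and each red edge $e$ has a \emph{cost}
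$c(e)\ge 0$. The leader gives each blue edge $e$ a \emph{price} $p(e)\ge 0$.
Costs and prices are both called \emph{weights}. The follower buys a minimum
spanning tree (MST), breaking ties in favor of blue edges. In other words, he
runs Kruskal's algorithm and scans the blue edges of each weight before the red
ones. The \emph{revenue} is the total price of the blue edges bought. The
problem \StackMST{} is to find prices that attain the maximum revenue $\OPT$.

\paragraph{Related work.}
The APX-hardness of \StackMST{} with red costs $1$ and $2$ is Theorem~2
of~\cite{C11}. Most of the work there goes into turning prices into a cover. The
prices are first restricted to $\{1,2,\infty\}$, and an optimal price function
is chosen whose tree has the fewest red edges. All-blue trees are then analyzed
directly, and the other trees are excluded by a lemma on optimal solutions
followed by a further change of prices. The NP-hardness proof for planar
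graphs~\cite{C13} makes the same extremal choice. Bil\`o, Gual\`a, Leucci, and
Proietti~\cite[Theorem~6]{BGLP} showed that the problem stays APX-hard when the
red edges form a star. They reduce from the instances of~\cite{C11}, so their
proof depends on the original analysis.

Our construction comes from these papers. The blue edges and the formula for the
optimum are those of~\cite{C11}, specialized to vertex cover. The red star is
that of~\cite{BGLP}, except that we center it at an existing node. A similar
encoding, with edges worth $1$ and vertices worth $2$, was used earlier for
envy-free pricing by Guruswami et al.~\cite{G05}. Our two tools are also known.
The tree path between the ends of a red edge is used to bound the revenue
in~\cite[Lemma~1]{BGLP}, and making each node pay for the edge to its parent is
Bird's rule for sharing the cost of a spanning tree~\cite{B76}.

On the algorithmic side, Cardinal et al.~\cite{C11} analyzed the strategy of
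giving all blue edges the same price. Briest, Hoefer, and Krysta~\cite{BHK}
extended this analysis to other Stackelberg games, and Berbeglia and
Joret~\cite{BJ} to assortment optimization.

\paragraph{Our results.}
The hardness and approximation results below are known. The contribution lies in
their proofs.
\begin{enumerate}
\item \StackMST{} is NP-hard and APX-hard, even when the red edges form a star
and have costs in $\{1,2\}$ (Section~\ref{sec:hard}). The new part is the passage
from prices to a cover. It needs no rounding of prices, no optimality
assumption, no extremal choice, and no elimination of red edges from the tree.
As in~\cite{C11}, the starting point is the hardness of \vcover, and the
reduction has the same constant.
\item The best uniform price approximates $\OPT$ within
$\min\{k,1+\ln b,1+\ln W\}$, where $k\ge1$ counts the distinct positive red
costs, $b\ge1$ counts the blue edges, and $W$ is the ratio of the largest to the
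smallest positive red cost (Section~\ref{sec:best}). Here we keep the plan
of~\cite[Theorem~3]{C11} and only shorten its execution.
\end{enumerate}
We do not revisit the linear programming results of~\cite{C11}.

\section{Basic Results}

The revenue does not depend on how the remaining ties are broken. Indeed, the
number of blue edges bought at price $t$ is the drop in the number of components
when all blue edges of that price are added to the edges of weight less than $t$.

We need a single lemma, the standard path property of minimum spanning trees.

\begin{lemma}\label{lem:path}
Let $T$ be an MST and let $xy$ be a red edge. Every edge on the path of $T$
between $x$ and $y$ has weight at most $c(xy)$.
\end{lemma}
\begin{proof}
Replacing a heavier edge of this path by $xy$ would give a lighter spanning tree.
\end{proof}

\section{Complexity and Inapproximability}
\label{sec:hard}

The problem \vcover{} asks for a smallest set of vertices meeting every edge of
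a simple graph. It is NP-hard~\cite{K72}, and it is APX-hard on graphs of
maximum degree at most $3$~\cite{AK00}.

\begin{theorem}\label{thm:red}
Given a simple graph $H$ with $n$ vertices and $m$ edges, one can build in
polynomial time an instance of \StackMST{}, whose red edges form a star with
costs in $\{1,2\}$, such that for every real $s$,
\[
H \text{ has a vertex cover of size at most } s
\iff
\text{some prices earn at least } m+2n-s .
\]
The cover can be computed from any such prices in polynomial time. In
particular, \StackMST{} is NP-hard on these instances.
\end{theorem}

\begin{proof}
The nodes of $G$ are the vertices of $H$, the edges of $H$, and a root $z$.
\begin{itemize}
\item Each $v\in V(H)$ is joined to $z$ by a red edge of cost $2$ and by a blue
edge.
\item Each $e=uv\in E(H)$ is joined to $z$ by a red edge of cost $1$, and to $u$
and $v$ by blue edges.
\end{itemize}

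\noindent($\Rightarrow$)
Let $C$ be a vertex cover with $|C|\le s$. Give price $1$ to the blue edges with
an end in $C$, and price $2$ to the other blue edges. The blue edges of price
$1$ form a connected graph on $\{z\}\cup C\cup E(H)$, so the follower buys
$m+|C|$ of them and no red edge of cost $1$. He then attaches the remaining
$n-|C|$ nodes by blue edges of price $2$. The revenue is $m+2n-|C|$.

\medskip
\noindent($\Leftarrow$)
Take any prices with revenue at least $m+2n-s$, and root the follower's tree at
$z$. Each node $x\ne z$ \emph{pays} the price of the edge to its parent if that
edge is blue, and pays $0$ if it is red. The \emph{discount} of $x$ is the cost
of the red edge $xz$ minus what $x$ pays. Discounts are nonnegative by
Lemma~\ref{lem:path}. They sum to $m+2n$ minus the revenue, which is at most
$s$. Hence the set $X$ of nodes with discount at least $1$ has size at most $s$.

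For every edge $e=uv$ of $H$, the set $X$ contains $e$, $u$, or $v$. To see this,
look at the parent of $e$. If it is $z$, then $e$ is attached by its red edge and
pays $0$, so $e\in X$. Otherwise it is an endpoint of $e$, say $u$. The edge
from $u$ to its parent then lies on the tree path from $e$ to $z$. By
Lemma~\ref{lem:path}, $u$ pays at most $c(ez)=1$, so $u\in X$.

Replacing each edge of $H$ in $X$ by one of its endpoints therefore gives a
vertex cover of size at most $s$. Finding it takes one MST computation and one
pass over the nodes.
\end{proof}

The main theorem now follows by the same estimate as in~\cite{C11}.

\begin{theorem}\label{thm:apx}
\StackMST{} is APX-hard, even when the red edges form a star and have costs in
$\{1,2\}$.
\end{theorem}
\begin{proof}
Let $H$ have maximum degree at most $3$. Components that are trees can be
covered optimally in polynomial time and removed, so we may assume $n\le m$.
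Let $\tau$ be the minimum size of a vertex cover. Then $m\le3\tau$, and
Theorem~\ref{thm:red} gives $\OPT=m+2n-\tau\le 8\tau$. By the same theorem,
prices earning at least $(1-\varepsilon)\OPT$ yield in polynomial time a vertex
cover of size at most
\[
m+2n-(1-\varepsilon)\OPT=\tau+\varepsilon\,\OPT\le(1+8\varepsilon)\,\tau .
\]
This is an approximation-preserving reduction from an APX-hard problem.
\end{proof}

\section{The Best-Out-Of-$k$ Algorithm}
\label{sec:best}

We return to arbitrary instances. Let $c_1<\dots<c_k$ be the distinct positive
red costs, let $c_0=0$ and $W=c_k/c_1$, and let $b$ be the number of blue edges.
The algorithm Best-out-of-$k$ of~\cite{C11} tries each of $c_1,\dots,c_k$ as the
common price of all blue edges and keeps the most profitable one.

\begin{theorem}\label{thm:best}
If $k,b\ge1$, the revenue $q$ of Best-out-of-$k$ satisfies
\[
\OPT\le q\cdot\min\{k,\;1+\ln b,\;1+\ln W\}.
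\]
\end{theorem}
\begin{proof}
Fix any prices, with tree $T$ and revenue $r$. For $t>0$, let $N(t)$ be the
number of blue edges of $T$ with price at least $t$. Deleting them cuts $T$ into
$N(t)+1$ pieces, and by Lemma~\ref{lem:path} every red edge between two pieces
costs at least $t$. Since the red edges connect $G$, it follows that $N(t)=0$
for $t>c_k$. We claim that
\begin{equation}\label{eq:N}
N(t)\le q/c_i\le q/t \qquad\text{whenever } c_{i-1}<t\le c_i .
\end{equation}
Run Kruskal's algorithm with all blue edges priced $c_i$, and stop once they
have all been scanned. The current forest connects the ends of every deleted
edge, so it becomes connected when each piece is contracted. It thus has at
least $N(t)$ edges between different pieces. These are all blue, because the red
edges scanned so far cost at most $c_{i-1}<t$. Hence $q\ge c_iN(t)$, which
proves~\eqref{eq:N}.

Now $r=\int_0^{c_k}N(t)\,dt$. By~\eqref{eq:N}, each interval $(c_{i-1},c_i]$
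contributes at most $q$, so $r\le kq$. Using this for the first interval only
gives $r\le q+\int_{c_1}^{c_k}(q/t)\,dt=q(1+\ln W)$. Finally, if the $j$th most
expensive blue edge of $T$ has price $t>0$, then $j\le N(t)\le q/t$, that is,
$t\le q/j$. Summing over $j\le b$ gives $r\le q(1+\ln b)$.
\end{proof}

\end{document}
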